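# A short proof of the global GMRES convergence bounds for diagonalizable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellalij, Jbilou and Sadok gave two bounds for the global GMRES residual when the coefficient matrix is diagonalizable: a weighted Vandermonde bound, which requires the associated Gram matrix to be nonsingular, and a min-max bound on the spectrum. We derive both from one orthogonality identity and the Cauchy–Schwarz inequality, without solving a least-squares problem. The same identity gives their exact residual formula for normal matrices. The simplification concerns the weighted results and the theorem as a whole. For the min-max bound alone, the classical GMRES argument is already as short as ours.

*MSC:* 65F10

*Keywords:* Global GMRES; Residual bounds; Diagonalizable matrices; Normal matrices; Kernel polynomials

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular and let $B\in\mathbb R^{n\times s}$. The global GMRES method of Jbilou, Messaoudi and Sadok [9] approximates the solution of

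$$AX=B. \tag{1}$$

Bellalij, Jbilou and Sadok proved a weighted bound and a min-max bound for its residual when $A$ is diagonalizable [2, Theorem 5], and then treated normal matrices [2, Theorems 6 and 7]. Their proof uses an inverse Gram matrix formula from [4], a singular value comparison lemma, and an inequality from discrete approximation theory (see [3]). The passage from the weighted bound to the min-max bound through approximation theory is also used in the recent paper [1].

A shorter proof can be assembled from the literature. The shortest one we know has four steps.

(a) Write the residual norm as a minimum over real polynomials, as for GMRES [11].

(b) Show that complex polynomials give the same minimum; see, for example, [7, Section 6].

(c) Expand the initial residual in eigenvectors to obtain a weighted least-squares problem on the spectrum. This is done in [13, Theorem 2.2] for GMRES and in [6, Theorem 4] for block GMRES.

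(d) Express the value of that problem through an inverse Gram matrix, using least-squares identities such as those in [8,10].

In the present paper we keep the expansion in (c) and replace (a), (b) and (d) by the identity

$$\langle R_k,p(A)R_0\rangle_F=p(0)\,\|R_k\|_F^2,$$

where $R_k$ is the $k$th residual and $p$ is any complex polynomial of degree at most $k$. Each result then follows by substituting a polynomial. That polynomial need not be real, and its optimality never has to be shown.

The ingredients are classical. The identity restates the normal equations, which also underlie the residual formulas of [8,10]. The polynomial used for the weighted bound is the kernel polynomial at the origin, whose use in linear algebra goes back to Stiefel [12]. Our contribution is only the shorter derivation. For the min-max bound alone, with real polynomials, the argument of [5,11] carries over to the Frobenius norm in one line, and we do not claim to shorten it.

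Section 2 defines the quantities in the bounds, and Section 3 proves the identity. Section 4 treats diagonalizable matrices and then normal ones.

For $Y,W\in\mathbb C^{n\times s}$ we set $\langle Y,W\rangle_F=\operatorname{trace}(Y^HW)$, which is linear in $W$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. They satisfy $\|MY\|_F\le\|M\|_2\|Y\|_F$, as one sees column by column. We write $\kappa_2(Z)=\|Z\|_2\|Z^{-1}\|_2$, $\mathrm{Sp}(A)$ for the spectrum of $A$, and $e_1=(1,0,\dots,0)^T\in\mathbb R^{k+1}$. The space of complex polynomials of degree at most $k$ is $\mathscr P_k$. The coefficient vector of $p(t)=\sum_{j=0}^kc_jt^j$ is $c=(c_0,\dots,c_k)^T$, so that $p(0)=e_1^Tc$.

## 2. Definitions and properties

Fix a real initial guess $X_0$ with $R_0=B-AX_0\ne0$. When $A$ is diagonalizable, write

$$A=ZDZ^{-1},\qquad D=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad R_0=Z\beta,$$

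where $Z$, $D$ and $\beta$ may be complex. Define

$$\gamma_i=\frac{\sum_{l=1}^s|\beta_{il}|^2}{\|\beta\|_F^2},\qquad 
V_{k+1}=\begin{pmatrix}1&\lambda_1&\cdots&\lambda_1^k\\ \vdots&\vdots&&\vdots\\ 1&\lambda_n&\cdots&\lambda_n^k\end{pmatrix},\qquad 
G=V_{k+1}^HD_\gamma V_{k+1},$$

with $D_\gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. The weights $\gamma_i$ are nonnegative and sum to one, and $G$ is Hermitian positive semidefinite.

Let $p,q\in\mathscr P_k$ have coefficient vectors $c,d$. The matrix $p(D)$ multiplies row $i$ of $\beta$ by $p(\lambda_i)=(V_{k+1}c)_i$. Hence

$$\langle q(D)\beta,p(D)\beta\rangle_F=\|\beta\|_F^2\sum_{i=1}^n\gamma_i\,\overline{q(\lambda_i)}\,p(\lambda_i)=\|\beta\|_F^2\,d^HGc. \tag{2}$$

## 3. The global GMRES method

The $k$th iterate $X_k$ and its residual $R_k=B-AX_k$ are defined by

$$X_k-X_0\in\operatorname{span}_{\mathbb R}\{R_0,AR_0,\dots,A^{k-1}R_0\},\qquad \langle R_k,A^jR_0\rangle_F=0,\quad j=1,\dots,k. \tag{3}$$

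The first condition gives $R_k=q_k(A)R_0$ for some $q_k\in\mathscr P_k$ with $q_k(0)=1$.

**Lemma 1.** *For every $p\in\mathscr P_k$,*

$$\langle R_k,p(A)R_0\rangle_F=p(0)\,\|R_k\|_F^2. \tag{4}$$

**Proof.** The polynomial $p-p(0)q_k$ has no constant term. Thus $p(A)R_0-p(0)R_k$ is a complex linear combination of $AR_0,\dots,A^kR_0$, and it is orthogonal to $R_k$ by (3). □

## 4. Convergence analysis of the global GMRES method

### 4.1. Diagonalizable matrices

The following statement is [2, Theorem 5], with the invertibility of $G$, implicit there, made explicit.

**Theorem 1.** *Let $A=ZDZ^{-1}$ be diagonalizable. If $G$ is nonsingular, then*

$$\frac{\|R_k\|_F^2}{\|\beta\|_F^2}\le\frac{\|Z\|_2^2}{e_1^T(V_{k+1}^HD_\gamma V_{k+1})^{-1}e_1}. \tag{5}$$

*Whether or not $G$ is singular,*

$$\frac{\|R_k\|_F}{\|R_0\|_F}\le\kappa_2(Z)\min_{p\in\mathscr P_k,\ p(0)=1}\ \max_{\lambda\in\mathrm{Sp}(A)}|p(\lambda)|. \tag{6}$$

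**Proof.** We may assume $R_k\ne0$. Apply the Cauchy–Schwarz inequality to (4) and divide by $\|R_k\|_F$. Since $p(A)R_0=Zp(D)\beta$, we obtain, for every $p\in\mathscr P_k$,

$$|p(0)|\,\|R_k\|_F\le\|Z\|_2\,\|p(D)\beta\|_F. \tag{7}$$

For (5), let $p$ have coefficient vector $c=G^{-1}e_1$, and put $g=e_1^TG^{-1}e_1>0$. Then $p(0)=g$ and $c^HGc=g$. By (2), the square of (7) reads $g^2\|R_k\|_F^2\le g\,\|Z\|_2^2\|\beta\|_F^2$, which is (5).

For (6), take any $p$ with $p(0)=1$ in (7) and use

$$\|p(D)\beta\|_F=\|p(D)Z^{-1}R_0\|_F\le\max_i|p(\lambda_i)|\;\|Z^{-1}\|_2\,\|R_0\|_F.\qquad\square$$

**Remarks.** (1) Inequality (6) also holds, a fortiori, with the minimum taken over real polynomials. No rank condition is imposed on the Krylov matrices of the individual columns of $R_0$.

(2) If $G$ is singular, the method has already converged. Indeed, by (2), a nonzero null vector of $G$ gives a nonzero $p\in\mathscr P_k$ with $p(D)\beta=0$. Because $D$ is invertible, we may divide $p$ by a power of $t$ and assume $p(0)\ne0$. Then $p(A)R_0=0$, and (4) gives $R_k=0$.

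(3) Multiplying (5) by $\|\beta\|_F^2$ gives [2, Theorem 4], whose weight matrix is $\tilde D=\|\beta\|_F^2D_\gamma$. The squares on the entries of $\beta$ are missing from the printed statement of that theorem, but they are used in its proof.

(4) Step (b) of the introduction cannot simply be dropped from the least-squares proof of (5). Take $k=s=1$ and

$$A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&2\\-\mathrm i&2\mathrm i\end{pmatrix},\qquad R_0=\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $(\lambda_1,\lambda_2)=(\mathrm i,-\mathrm i)$, $\gamma=(4/5,1/5)$ and $1/g=16/25$. However, every real $p\in\mathscr P_1$ with $p(0)=1$ has $\sum_j\gamma_j|p(\lambda_j)|^2\ge1$. Lemma 1 needs no such step, because linearity covers complex coefficients.

### 4.2. Normal matrices

When $A$ is normal, the spectral theorem allows us to take $Z$ unitary. Then $\|\beta\|_F=\|R_0\|_F$ and $\kappa_2(Z)=1$. The next two statements are [2, Theorems 6 and 7].

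**Theorem 2.** *Let $A=ZDZ^H$ with $Z$ unitary, and let $G$ be nonsingular. Then*

$$\frac{\|R_k\|_F^2}{\|R_0\|_F^2}=\frac1{e_1^T(V_{k+1}^HD_\gamma V_{k+1})^{-1}e_1}. \tag{8}$$

*In particular, the left-hand side is at most the supremum of the right-hand side over all nonnegative weights that sum to one and make $G$ nonsingular.*

**Proof.** Again let $p$ have coefficient vector $c=G^{-1}e_1$, so that $p(0)=g=e_1^TG^{-1}e_1$. Let $d$ be the coefficient vector of $q_k$. Then $d^HGc=d^He_1=1$. Using (4), the unitarity of $Z$, and (2), we get

$$g\,\|R_k\|_F^2=\langle R_k,p(A)R_0\rangle_F=\langle q_k(D)\beta,p(D)\beta\rangle_F=\|\beta\|_F^2=\|R_0\|_F^2 .$$

This is (8). The last assertion holds because the weights of $R_0$ are among those considered. □

**Theorem 3.** *If $A$ is normal, then at every step $k$,*

$$\frac{\|R_k\|_F}{\|R_0\|_F}\le\min_{p\in\mathscr P_k,\ p(0)=1}\ \max_{\lambda\in\mathrm{Sp}(A)}|p(\lambda)|.$$

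**Proof.** Take $Z$ unitary in (6). □

## 5. Conclusion

The bounds of [2] for diagonalizable and normal matrices all follow from identity (4). For the weighted bound and the exact formula, the substitution $c=G^{-1}e_1$ replaces the minimization property, the comparison of real and complex minima, and the least-squares formula. The min-max bound comes from the same inequality (7) by the classical norm estimate.
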